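\documentclass[11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={\rm(\roman*)},itemsep=2pt}
\setlist[enumerate,2]{label={\rm(\alph*)},itemsep=2pt}
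\numberwithin{equation}{section}

\title{\bfseries A short proof of the convergence of\\
warped resolvent cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
We give a short, elementary proof of the theorem on warped
resolvent cuts on which Combettes bases his geometric treatment of
monotone operator splitting. Maximal monotonicity is used only
through its definition, so that neither the sum theorem nor Minty's
theorem is needed. The a priori bounds and the main estimate of the
original proof are replaced by one comparison of orders of
magnitude. The same arguments prove the strongly convergent
companion theorem under weaker hypotheses, as well as the
convergence of asynchronous block-iterative projective splitting.

\section{Introduction}
\label{sec:1}

Let $\HH$ be a real Hilbert space, with scalar product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. This paper concerns the
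following inclusion.

\begin{problem}
\label{prob:1}
Given a maximally monotone operator $W\colon\HH\to2^{\HH}$, a
number $\alpha\in\RPP$, and an $\alpha$-cocoercive operator
$C\colon\HH\to\HH$, find a point in $Z=\zer(W+C)$. This set is
assumed to be nonempty.
\end{problem}

Many splitting methods solve Problem~\ref{prob:1} by moving the
iterate $x_n$ towards a half-space that contains $Z$. From points
$(w_n,w_n^*)\in\gra W$ and $q_n\in\HH$, they form the \emph{cut}
\begin{equation}
\label{e:cut}
\begin{cases}
t_n^*=w_n^*+Cq_n\\
\delta_n=\scal{x_n-w_n}{t_n^*}-\|w_n-q_n\|^2/(4\alpha)\\
d_n=\delta_nt_n^*/\|t_n^*\|^2\;\;\text{if}\;\;\delta_n>0,
\quad d_n=0\;\;\text{otherwise},
\end{cases}
\end{equation}
and take a step along $-d_n$. For $C=0$ and $q_n=w_n$, such steps
occur in \cite{Solo99}. The quadratic correction comes from an
inequality of Monteiro and Svaiter \cite{Svai14}. It is used in
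\cite{Gise21} with $q_n=x_n$, and in \cite{Sadd22} with a general
$q_n$. The points $(w_n,w_n^*)$ can be produced by the warped
resolvents of \cite{Warp20,Gise21}. Combettes brought these
constructions together in \cite[Theorem~4.12]{Acta24}, and deduced
from that theorem the convergence of the proximal point,
Douglas--Rachford, forward-backward-forward, and forward-backward
algorithms. Stochastic and inexact versions of this framework are
studied in \cite{Stoc25,Mada26,Marc26}.

Besides Fej\'er monotonicity, the proof in \cite{Acta24} has two
ingredients. The first is the maximal monotonicity of $W+C$, which
serves to identify weak cluster points. It is obtained from the
maximality of cocoercive operators and the sum theorem of
\cite{Rock70}, whose Hilbertian proofs rest in turn on Minty's
theorem \cite{Mint62}. The second is a chain of estimates leading
from $d_n\to0$ to $w_n-x_n\to0$. The warped resolvents are shown to
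be uniformly Lipschitzian, several auxiliary sequences are then
shown to be bounded, this gives $\varlimsup\delta_n\leq0$, and
finally $\delta_n$ is expanded and bounded from below. The shortest
related proof we know of is that of \cite[Theorem~3.5]{Marc26}
(see also \cite{Gise21}). It avoids the second ingredient, but it
is confined to $q_n=x_n$, and it retains the first.

Our purpose is to prove \cite[Theorem~4.12]{Acta24} in full with
neither ingredient. We keep the classical Fej\'er argument and make
two changes.
\begin{itemize}
\item
Comparison with one zero of $W+C$ shows that $(Cw_n)_{n\in\NN}$
converges strongly. We can then pass to the limit in $W$ and in $C$
separately, and the maximality of their sum plays no role.
\item
If $\rho_n=\|x_n-w_n\|$ stays away from $0$, every null sequence is
negligible relative to $\rho_n$. The two sides of
$\delta_n\leq\|d_n\|\,\|t_n^*\|$ then have incompatible orders.
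This requires no upper bound on $\rho_n$, hence no regularity of
the warped resolvents.
\end{itemize}

Definitions are collected in Section~\ref{sec:2}. The main result
is Theorem~\ref{t:main}, and Section~\ref{sec:3} contains its
entire proof. The later sections are by-products: they treat strong
convergence (Section~\ref{sec:4}), block-iterative methods
(Section~\ref{sec:5}), and perturbed iterations
(Section~\ref{sec:6}).

\section{Notation and background}
\label{sec:2}

The graph, range, and set of zeros of $M\colon\HH\to2^{\HH}$ are
written $\gra M$, $\ran M$, and $\zer M$. We call $M$
\emph{monotone} if every $(x,x^*)\in\gra M$ satisfies
\begin{equation}
\label{e:max}
\bigl(\forall(y,y^*)\in\gra M\bigr)\quad\scal{x-y}{x^*-y^*}\geq0,
\end{equation}
and \emph{maximally monotone} if, in addition, every pair $(x,x^*)$
that satisfies \eqref{e:max} lies in $\gra M$. It is
\emph{$\beta$-strongly monotone} if $M-\beta\Id$ is monotone. The
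\emph{$\alpha$-cocoercivity} of $C$ is the property
\begin{equation}
\label{e:coco}
(\forall x\in\HH)(\forall y\in\HH)\quad
\alpha\|Cx-Cy\|^2\leq\scal{x-y}{Cx-Cy}.
\end{equation}
It makes $C$ monotone and, by the Cauchy--Schwarz inequality,
$1/\alpha$-Lipschitzian.

Suppose that $U\colon\HH\to\HH$ satisfies $\ran U\subset\ran(U+M)$
and that $U+M$ is injective, i.e., it maps distinct points to
disjoint sets. For every $x\in\HH$, exactly one $w\in\HH$ then
satisfies $Ux-Uw\in Mw$. We write $w=J_M^Ux$ and call $J_M^U$ the
\emph{warped resolvent} of $M$ with kernel $U$. The ordinary
resolvent is $J_M=J_M^{\Id}$.

Weak and strong convergence are denoted by $\weakly$ and $\to$. For
vectors, the symbols $o$ and $O$ refer to norms.
Section~\ref{sec:3} uses two facts about $\HH$. First, a bounded
sequence has a weakly convergent subsequence. Second, a weakly
convergent sequence is bounded, so that $a_n\weakly a$ and
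$b_n\to b$ imply $\scal{a_n}{b_n}\to\scal{a}{b}$.

\section{Weak convergence}
\label{sec:3}

\subsection{Graph-based cuts}

We begin with three properties of \eqref{e:cut} that hold however
the points $x_n$ are generated.

\begin{lemma}
\label{l:1}
In Problem~\ref{prob:1}, take sequences $(x_n)_{n\in\NN}$ and
$(q_n)_{n\in\NN}$ in $\HH$ and $(w_n,w_n^*)_{n\in\NN}$ in
$\gra W$. Then \eqref{e:cut} is well defined and has these
properties:
\begin{enumerate}
\item
\label{l:1i}
$(\forall z\in Z)(\forall n\in\NN)$
$\|d_n\|^2\leq\scal{x_n-z}{d_n}$.
\item
\label{l:1ii}
If $w_n\weakly x$ and $w_n^*+Cw_n\to0$, then $x\in Z$.
\item
\label{l:1iii}
Suppose that $d_n\to0$, $q_n-x_n\to0$, and
$w_n^*+Cw_n=U_nx_n-U_nw_n+o(1)$, where the operators
$U_n\colon\HH\to\HH$ are $\beta_1$-strongly monotone and
$\beta_2$-Lipschitzian, and $\beta_1>1/(4\alpha)$. Then
$w_n-x_n\to0$ and $w_n^*+Cw_n\to0$.
\end{enumerate}
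\end{lemma}
\begin{proof}
Fix $z\in Z$. Since $-Cz\in Wz$, the monotonicity of $W$ gives
\begin{equation}
\label{e:mon}
(\forall n\in\NN)\quad\scal{w_n-z}{w_n^*+Cz}\geq0.
\end{equation}

\ref{l:1i}: Put $c_n=Cq_n-Cz$. By \eqref{e:mon} and \eqref{e:coco},
\begin{equation}
\scal{w_n-z}{t_n^*}\geq\scal{w_n-z}{c_n}
\geq\alpha\|c_n\|^2+\scal{w_n-q_n}{c_n}
\geq-\frac{\|w_n-q_n\|^2}{4\alpha}.
\end{equation}
Thus $\delta_n\leq\scal{x_n-z}{t_n^*}$. If $\delta_n>0$, then
$t_n^*\neq0$ and we multiply by $\delta_n/\|t_n^*\|^2$. Otherwise,
$d_n=0$.

\ref{l:1ii}: By \eqref{e:coco} and \eqref{e:mon},
\begin{equation}
\alpha\|Cw_n-Cz\|^2\leq\scal{w_n-z}{w_n^*+Cw_n}\to0.
\end{equation}
Hence $Cw_n\to Cz$ and $w_n^*\to-Cz$. For every
$(y,y^*)\in\gra W$, we may therefore take limits in
\begin{equation}
\alpha\|Cw_n-Cx\|^2\leq\scal{w_n-x}{Cw_n-Cx}
\quad\text{and}\quad\scal{w_n-y}{w_n^*-y^*}\geq0.
\end{equation}
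The first inequality gives $Cx=Cz$. The second gives
$\scal{x-y}{-Cz-y^*}\geq0$, so $-Cz\in Wx$ by maximality. Thus
$x\in Z$.

\ref{l:1iii}: The operators $K_n=U_n+C$ are $\beta_1$-strongly
monotone and $(\beta_2+1/\alpha)$-Lipschitzian. Put
$\rho_n=\|x_n-w_n\|$. Since $q_n-x_n\to0$,
\begin{equation}
\label{e:pert}
t_n^*=K_nx_n-K_nw_n+o(1)\quad\text{and}\quad
\|w_n-q_n\|=\rho_n+o(1).
\end{equation}
Suppose that $\rho_n$ is bounded away from $0$ along a subsequence.
Along it, every null sequence is $o(\rho_n)$. Hence
$t_n^*=O(\rho_n)$ and
\begin{equation}
\label{e:scale}
\Bigl(\beta_1-\frac{1}{4\alpha}\Bigr)\rho_n^2+o(\rho_n^2)
\leq\delta_n\leq\|d_n\|\,\|t_n^*\|=o(\rho_n^2),
\end{equation}
which contradicts $\beta_1>1/(4\alpha)$. So $\rho_n\to0$, and
$\|w_n^*+Cw_n\|\leq\beta_2\rho_n+o(1)\to0$.
\end{proof}

Next comes the Fej\'er argument.

\begin{proposition}
\label{p:1}
In Lemma~\ref{l:1}, suppose that $x_{n+1}=x_n-\lambda_nd_n$ for
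every $n\in\NN$, where $\lambda_n\in\left]0,2\right[$. Then:
\begin{enumerate}
\item
\label{p:1i}
$(x_n)_{n\in\NN}$ is bounded and
$\sum_{n\in\NN}\lambda_n(2-\lambda_n)\|d_n\|^2<+\infty$.
\item
\label{p:1ii}
If $w_n-x_n\weakly0$ and $w_n^*+Cw_n\to0$, then $x_n\weakly x$ for
some $x\in Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Expanding the square and using
Lemma~\ref{l:1}\ref{l:1i}, we get
\begin{equation}
\label{e:fejer}
(\forall z\in Z)(\forall n\in\NN)\quad
\|x_{n+1}-z\|^2\leq\|x_n-z\|^2-\lambda_n(2-\lambda_n)\|d_n\|^2.
\end{equation}
Both claims follow by summation.

\ref{p:1ii}: By \ref{p:1i}, $(x_n)_{n\in\NN}$ has weak sequential
cluster points. Let $x$ and $y$ be two of them. They lie in $Z$ by
Lemma~\ref{l:1}\ref{l:1ii}, applied to subsequences. By
\eqref{e:fejer}, $\|x_n-y\|^2-\|x_n-x\|^2$ converges, and hence so
does $\scal{x_n}{x-y}$. Its limit equals both $\scal{x}{x-y}$ and
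$\scal{y}{x-y}$. Therefore $x=y$, and $x_n\weakly x$.
\end{proof}

\subsection{Warped resolvent cuts}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~4.12]{Acta24}}]
\label{t:main}
In Problem~\ref{prob:1}, take $x_0\in\HH$ and, for every $n\in\NN$,
a number $\lambda_n\in\left]0,2\right[$, a point $q_n\in\HH$, and a
kernel $U_n\colon\HH\to\HH$ for which $U_n+W+C$ is injective and
$\ran U_n\subset\ran(U_n+W+C)$. Iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
w_n=J_{W+C}^{U_n}x_n\\
w_n^*=U_nx_n-U_nw_n-Cw_n\\
d_n\;\text{is given by \eqref{e:cut}}\\
x_{n+1}=x_n-\lambda_nd_n.
\end{array}
\right.
\end{array}
\end{equation}
Then:
\begin{enumerate}
\item
\label{t:maini}
$\sum_{n\in\NN}\lambda_n(2-\lambda_n)\|d_n\|^2<+\infty$.
\item
\label{t:mainii}
We have $x_n\weakly x$ for some $x\in Z$, provided that {\rm(a)} or
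{\rm(b)} holds and that {\rm(c)} or {\rm(d)} holds, where:
\begin{enumerate}
\item
$\sum_{n\in\NN}\lambda_n(2-\lambda_n)=+\infty$ and
$(\|d_n\|)_{n\in\NN}$ converges.
\item
$\inf_{n\in\NN}\lambda_n>0$ and $\sup_{n\in\NN}\lambda_n<2$.
\item
$w_n-x_n\weakly0$, $U_nw_n-U_nx_n\to0$, and $w_n-q_n\to0$.
\item
$q_n-x_n\to0$ and, for some $\beta_1>1/(4\alpha)$ and $\beta_2>0$,
every $U_n$ is $\beta_1$-strongly monotone and
$\beta_2$-Lipschitzian.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
The definition of the warped resolvent gives
$(w_n,w_n^*)\in\gra W$, and we have $w_n^*+Cw_n=U_nx_n-U_nw_n$.

\ref{t:maini}: This is Proposition~\ref{p:1}\ref{p:1i}.

\ref{t:mainii}: By \ref{t:maini}, each of (a) and (b) forces
$d_n\to0$. The hypotheses of Proposition~\ref{p:1}\ref{p:1ii} are
part of (c). Under (d), they are supplied by
Lemma~\ref{l:1}\ref{l:1iii}.
\end{proof}

\begin{remark}
\label{r:1}
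We indicate what is borrowed and what the proof gives in addition.
\begin{enumerate}
\item
Lemma~\ref{l:1}\ref{l:1i} is the known separation inequality
\cite{Sadd22,Gise21,Svai14}, and the uniqueness of the cluster
point is a form of Opial's argument \cite{Opia67}.
\item
The strong convergence of the values of the cocoercive operator is
a classical feature of the forward-backward algorithm; see
\cite{Tsen91} and \cite[Theorem~26.14]{Livre}. In
\cite[Theorem~8.1]{Acta24}, it is derived once weak convergence is
known. Lemma~\ref{l:1}\ref{l:1ii} uses that computation beforehand,
in place of the sum theorem.
\item
When $q_n=x_n$ in \eqref{e:algo}, there are no error terms in
\eqref{e:pert}, and the inequalities in \eqref{e:scale} reduce to
those of \cite{Gise21,Marc26}. The point of
Lemma~\ref{l:1}\ref{l:1iii} is that the general case needs no
further estimate.
\item
Under (c), we used none of (a), (b), and $w_n-q_n\to0$.
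\item
Proposition~\ref{p:1} contains \cite[Theorem~4.8]{Acta24}, whose
hypotheses $t_n^*\to0$ and $w_n-q_n\to0$ imply that
$w_n^*+Cw_n\to0$.
\end{enumerate}
\end{remark}

\section{Strong convergence}
\label{sec:4}

Haugazeau's device \cite{Haug68}, developed in \cite{Baus01}, turns
a Fej\'er method into a best approximation method. For $x$ and $y$
in $\HH$, put $H(x,y)=\{u\in\HH\mid\scal{u-y}{x-y}\leq0\}$. We
shall use the fact that a nonempty closed convex set $D$ is
contained in $H(x,\proj_Dx)$ \cite[Theorem~3.16]{Livre}.

\begin{theorem}
\label{t:strong}
In Theorem~\ref{t:main}, take every $\lambda_n$ in
$\left]0,1\right]$ and replace the last line of \eqref{e:algo} by
\begin{equation}
x_{n+1}=\proj_{D_n}x_0,\quad\text{where}\quad
D_n=H(x_0,x_n)\cap H(x_n,x_n-\lambda_nd_n).
\end{equation}
Then the iterates are well defined and:
\begin{enumerate}
\item
\label{t:si}
$\sum_{n\in\NN}\lambda_n^2\|d_n\|^2<+\infty$.
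\item
\label{t:sii}
If {\rm(c)} holds, or if {\rm(d)} holds and
$\sum_{n\in\NN}\lambda_n^2=+\infty$, then $x_n\to\proj_Zx_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:1}\ref{l:1i},
\begin{equation}
\label{e:h1}
Z\subset\bigl\{y\in\HH\mid\lambda_n\|d_n\|^2\leq
\scal{x_n-y}{d_n}\bigr\}=H(x_n,x_n-\lambda_nd_n).
\end{equation}
So, if $Z\subset H(x_0,x_n)$, then $x_{n+1}$ exists and
$Z\subset D_n\subset H(x_0,x_{n+1})$. As $H(x_0,x_0)=\HH$, this
holds for every $n\in\NN$. Expanding $\|y-x_0\|^2$ for
$y\in H(x_0,x_n)$ now gives
\begin{equation}
\label{e:h2}
\bigl(\forall y\in Z\cup\{x_{n+1}\}\bigr)\quad
\|y-x_n\|^2\leq\|y-x_0\|^2-\|x_n-x_0\|^2.
\end{equation}
In particular, $\|x_n-x_0\|$ increases to a finite limit $\ell$.

\ref{t:si}: Since $x_{n+1}$ lies in the half-space of \eqref{e:h1},
$\lambda_n\|d_n\|\leq\|x_{n+1}-x_n\|$. Now sum \eqref{e:h2} with
$y=x_{n+1}$.

\ref{t:sii}: Along some subsequence, $w_n-x_n\weakly0$ and
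$w_n^*+Cw_n\to0$. This is assumed in the first case. In the second,
\ref{t:si} provides a subsequence along which $d_n\to0$, and
Lemma~\ref{l:1}\ref{l:1iii} applies to it. Along a further
subsequence, $x_n\weakly x$. Then $\|x-x_0\|\leq\ell$ and, by
Lemma~\ref{l:1}\ref{l:1ii}, $x\in Z$. Taking $y=x$ in \eqref{e:h2}
shows that the whole sequence converges strongly to $x$. In the
limit, \eqref{e:h2} says that $x$ is the unique point of $Z$
nearest to $x_0$.
\end{proof}

\begin{remark}
Theorem~\ref{t:strong} contains \cite[Theorem~4.14]{Acta24}, which
also requires that $(\|d_n\|)_{n\in\NN}$ converge or that
$\inf_{n\in\NN}\lambda_n>0$. This requirement disappears because
one weak cluster point in $Z$ is enough.
\end{remark}

\section{Block-iterative projective splitting}
\label{sec:5}

\subsection{Preview}

The convergence theorems for the asynchronous methods of
\cite{Ecks18} and \cite{Sadd22} are quoted without proof in
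\cite[Theorems~9.14 and~10.6]{Acta24}. We obtain both from the
comparison made in \eqref{e:scale}. Two known ideas enter:
projective splitting has a forward-backward-forward structure
\cite{Warp20,Gise21}, and bounded delays act as vanishing
perturbations \cite{Buin22,Ecks18}. In this section only, we use
Minty's theorem \cite{Mint62} that the resolvent of a maximally
monotone operator is defined everywhere. The algorithms themselves
presuppose this fact.

\subsection{Convergence}

\begin{theorem}
\label{t:block}
Let $\HH=\HH_1\oplus\cdots\oplus\HH_m$ and $\alpha\in\RPP$. For
every $j$, let $A_j\colon\HH_j\to2^{\HH_j}$ be maximally monotone
and let $C_j\colon\HH_j\to\HH_j$ be $\alpha$-cocoercive. Denote the
product operators by $A$ and $C$. Let
$F\colon\HH\to\HH\colon x\mapsto(F_jx)_{1\leq j\leq m}$ be monotone
and $\beta$-Lipschitzian, with $Z=\zer(A+F+C)\neq\varnothing$. Take
$S\subset\{1,\ldots,m\}$ such that $C_j=0$ for $j\notin S$, and let
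$P$ be the projection that annihilates the coordinates outside $S$.
Fix $\varepsilon\in\left]0,1\right[$, $\kappa\in\RPP$, and
$N\in\NN$. For all $j$ and $n$, take
$\lambda_n\in[\varepsilon,2-\varepsilon]$,
$\gamma_{j,n}\geq\varepsilon$, and $\tau_j(n)\in\NN\cap[n-N,n]$.
Assume that every
$K_n\colon x\mapsto(\gamma_{j,n}^{-1}x_j-F_jx)_{1\leq j\leq m}$
satisfies, for all $x$ and $y$ in $\HH$,
\begin{equation}
\label{e:K}
\scal{x-y}{K_nx-K_ny}\geq
\frac{\|P(x-y)\|^2}{4\alpha}+\kappa\|x-y\|^2.
\end{equation}
Starting from $x_0\in\HH$, iterate
\begin{equation}
\label{e:block}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for}\;j=1,\ldots,m,\;\text{with}\;\tau=\tau_j(n)\\
\left\lfloor
\begin{array}{l}
u_{j,n}=x_{j,\tau}-\gamma_{j,n}(F_jx_\tau+C_jx_{j,\tau})\\
w_{j,n}=J_{\gamma_{j,n}A_j}u_{j,n}\\
q_{j,n}=x_{j,\tau}\;\text{if}\;j\in S,\quad
q_{j,n}=w_{j,n}\;\text{otherwise}
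\end{array}
\right.\\
w_n^*=\bigl(\gamma_{j,n}^{-1}(u_{j,n}-w_{j,n})
+F_jw_n\bigr)_{1\leq j\leq m}\\
d_n\;\text{is given by \eqref{e:cut}}\\
x_{n+1}=x_n-\lambda_nd_n.
\end{array}
\right.
\end{array}
\end{equation}
Then $x_n\weakly x$ for some $x\in Z$.
\end{theorem}
\begin{proof}
We first recall why the monotone operator $W=A+F$ is maximal (a
standard fact, see \cite{Brez73}). Suppose that $(x,x^*)$ satisfies
\eqref{e:max} for $W$. Take $\gamma>0$ with $\gamma\beta<1$, and put
$y=J_{\gamma A}(x+\gamma x^*-\gamma Fx)$. Then
$y^*=x^*+\gamma^{-1}(x-y)-Fx+Fy$ lies in $Wy$, so
$0\leq\scal{x-y}{x^*-y^*}\leq(\beta-\gamma^{-1})\|x-y\|^2$. Hence
$(x,x^*)=(y,y^*)\in\gra W$.

Since $(w_n,w_n^*)\in\gra W$, Proposition~\ref{p:1}\ref{p:1i} gives
$d_n\to0$. Thus $x_{n+1}-x_n\to0$, and $x_{\tau_j(n)}-x_n\to0$ for
every $j$. Moreover, $C_jq_{j,n}=C_jx_{j,\tau_j(n)}$ for every $j$,
so
\begin{equation}
\label{e:tj}
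t_{j,n}^*=\gamma_{j,n}^{-1}(x_{j,\tau_j(n)}-w_{j,n})
-F_jx_{\tau_j(n)}+F_jw_n.
\end{equation}
The operators $K_n$ are $(\beta+1/\varepsilon)$-Lipschitzian.
Consequently,
\begin{equation}
\label{e:pert2}
t_n^*=K_nx_n-K_nw_n+o(1)\quad\text{and}\quad
q_n-w_n=P(x_n-w_n)+o(1).
\end{equation}
If $\rho_n=\|x_n-w_n\|$ were bounded away from $0$ along a
subsequence, \eqref{e:K} and \eqref{e:pert2} would give
$\kappa\rho_n^2+o(\rho_n^2)\leq\delta_n\leq\|d_n\|\,\|t_n^*\|
=o(\rho_n^2)$ along it, which is impossible. So $\rho_n\to0$. By
\eqref{e:pert2}, $w_n^*+Cw_n=t_n^*+Cw_n-Cq_n\to0$, and
Proposition~\ref{p:1}\ref{p:1ii} applies.
\end{proof}

\subsection{Special cases}

The next two examples use the notation of
\cite[Sections~9 and~10]{Acta24}. There, every block is activated
at iteration $0$ and at least once in any $R$ consecutive
iterations, with data at most $T$ iterations old. Let $\tau_j(n)$
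be the index of the iterate used at the latest activation of block
$j$ up to iteration $n$, and let $\gamma_{j,n}$ be the step size
used then. With $N=R+T$, \eqref{e:block} then reproduces the stored
point $w_{j,n}$ of each inactive block. We write
$Lx=(\sum_iL_{ki}x_i)_k$.

\begin{example}
For \cite[Algorithm~9.13]{Acta24}, take the block operators $A_i$
and $B_k^{-1}$, with step sizes $\gamma_{i,\cdot}$ and
$1/\sigma_{k,\cdot}$, which lie in $[\varepsilon,1/\varepsilon]$.
Put $F(x,y^*)=(L^*y^*,-Lx)$, $C=0$, and $S=\varnothing$. Then $A+F$
is the Kuhn--Tucker operator. As $F$ is skew, \eqref{e:K} holds
with $\kappa=\varepsilon$. In terms of the variables of that
algorithm, $w_n$ has blocks $a_{i,n}$ and $b_{k,n}^*$, the blocks
in \eqref{e:tj} are $t_{i,n}^*$ and $t_{k,n}$, and
$\scal{w_n}{t_n^*}=\sum_i\scal{a_{i,n}}{a_{i,n}^*}
+\sum_k\scal{b_{k,n}}{b_{k,n}^*}$. The updates therefore agree, and
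Theorem~\ref{t:block} yields \cite[Theorem~9.14]{Acta24}.
\end{example}

\begin{example}
For \cite[Algorithm~10.5]{Acta24}, the blocks are $x_i$, $y_k$,
$z_k$, and $v_k^*$, and $S$ consists of the first three families.
The blocks of $A$ are $A_i$, $B_k^m$, $D_k^m$, and $0$; those of
$C$ are $C_i$, $B_k^c$, $D_k^c$, and $0$; and
\begin{multline}
F(x,y,z,v^*)=\bigl((Q_ix_i+R_ix)_i,(B_k^\ell y_k)_k,
(D_k^\ell z_k)_k,0\bigr)\\
+\bigl(L^*v^*,-v^*,-v^*,y+z-Lx\bigr).
\end{multline}
Then $A+F+C$ is the saddle operator. The step sizes are at least
$\varepsilon$, and their reciprocals are at least
$\alpha_i^\ell+\chi+\sigma$, $\beta_k^\ell+\sigma$,
$\delta_k^\ell+\sigma$, and $\varepsilon$, respectively. Here
$\sigma>1/(4\alpha)$, and $\alpha_i^\ell$, $\chi$, $\beta_k^\ell$,
and $\delta_k^\ell$ are Lipschitz constants of $Q_i$, $(R_i)_i$,
$B_k^\ell$, and $D_k^\ell$. As the second summand of $F$ is skew,
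\eqref{e:K} holds with
$\kappa=\min\{\sigma-1/(4\alpha),\varepsilon\}$. In terms of the
variables of that algorithm, $w_n$ has blocks $a_{i,n}$, $b_{k,n}$,
$d_{k,n}$, and $e_{k,n}^*$, the blocks in \eqref{e:tj} are
$p_{i,n}^*$, $q_{k,n}^*$, $t_{k,n}^*$, and $e_{k,n}$, and
$\delta_n=\Delta_n$. Theorem~\ref{t:block} thus yields
\cite[Theorem~10.6]{Acta24}.
\end{example}

\section{Extensions and variants}
\label{sec:6}

Inertial and other perturbed methods evaluate the warped resolvent
near $x_n$ rather than at $x_n$ \cite{Warp20}. The error term
allowed in Lemma~\ref{l:1}\ref{l:1iii} already covers them.

\begin{theorem}[{\cite[Theorem~11.1]{Acta24}}]
Theorem~\ref{t:main} remains true if the first two lines of
\eqref{e:algo} are replaced by $w_n=J_{W+C}^{U_n}\widetilde{x}_n$
and $w_n^*=U_n\widetilde{x}_n-U_nw_n-Cw_n$, where
$\widetilde{x}_n-x_n\to0$, and if $U_nx_n$ is replaced by
$U_n\widetilde{x}_n$ in {\rm(c)}.
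\end{theorem}
\begin{proof}
We still have $(w_n,w_n^*)\in\gra W$, and now
$w_n^*+Cw_n=U_n\widetilde{x}_n-U_nw_n$. Proposition~\ref{p:1} gives
the summability claim and the convergence under (c). Under (d),
$U_n\widetilde{x}_n=U_nx_n+o(1)$, and (a) or (b) gives $d_n\to0$.
Lemma~\ref{l:1}\ref{l:1iii} and Proposition~\ref{p:1}\ref{p:1ii}
then apply.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{l:1}\ref{l:1iii} uses the strong
monotonicity of $U_n+C$ only. Condition (d) may therefore be
weakened throughout by asking that $U_n+C$, rather than $U_n$, be
$\beta_1$-strongly monotone. This admits the forward-backward
kernels $U_n=\gamma_n^{-1}\Id-C$ with
$0<\inf_{n\in\NN}\gamma_n\leq\sup_{n\in\NN}\gamma_n<4\alpha$. For
$q_n=x_n$, a hypothesis of this form is used in \cite{Gise21}.
\end{remark}

\end{document}
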